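\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\im}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{{\LARGE \textbf{Reconstruction of Directed Consensus Networks by Grounding\\ under Unknown Correlated Noise}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahrampour and Preciado recover a directed consensus network on $n$ nodes from output spectra by grounding each node in turn, provided that the input noises are uncorrelated and have identical spectra. We allow an unknown noise that is correlated both in space and in time. Its spectral matrix must be the same in all experiments, be positive definite at small nonzero frequencies, and have a nonsingular limit at zero after normalization. For every network with nonnegative weights, the exact low-frequency spectra of the same experiments leave at most $2^c$ explicit candidates, where $c$ is the number of root components. A network that reaches consensus is therefore one of at most two candidates, and this bound is sharp. The network is unique if the correlations at zero frequency are known to be nonnegative and to vanish between distinct root components. Without this knowledge, at most $c$ further groundings of two nodes give uniqueness if every root component contains an induced matching of four edges. For strongly connected networks of bounded degree with such a matching and generic weights, an adaptive procedure needs only a constant expected number of groundings.
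\end{abstract}

\section{Introduction}

The couplings of a networked system often have to be inferred from the fluctuations of its nodes. Two nodes may fluctuate together because they interact, or because they are exposed to a common disturbance. In this paper, we ask when these explanations can be told apart in a directed consensus network, if the only available intervention is to hold some nodes at zero.

This intervention, called node knockout or grounding, was used by Nabi-Abdolyousefi and Mesbahi \cite{nabi} to identify undirected networks. Shahrampour and Preciado \cite{sp13} proved that one ungrounded experiment and $n$ single-node groundings determine any directed network with nonnegative weights, when the noise spectral matrix is an unknown multiple of the identity. They extended this to identical linear subsystems in \cite{sp15}. With a separate noise source at each node, grounding can be avoided: Hayden, Yuan and Gon\c{c}alves \cite{hayden} identify minimum-phase networks from their output spectrum, and Wiener filters recover structural information in \cite{materassi}.

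The results we know for correlated noise rely on other information. Veedu and Salapaka \cite{veedu} represent structured correlations by latent nodes. Santos et al.\ \cite{santos} impose a condition on the noise covariance, and Shafipour et al.\ \cite{shafipour} use prior statistics of the inputs. The criteria of Weerts, Van den Hof and Dankers \cite{weerts} involve external excitation and prior structure. Hyttinen, Eberhardt and Hoyer \cite{hyttinen} allow arbitrary confounding in linear cyclic models, but their interventions inject observed random signals. Recently, Salehkaleybar \cite{saleh} obtained generic identifiability up to scale from one intervention per strongly connected component, under nondegeneracy conditions and with white, uncorrelated noise.

In this paper, we keep the experiments of \cite{sp13} and let the entire noise spectral matrix be unknown, subject to nondegeneracy near zero frequency. Passive observation then cannot distinguish any two networks that reach consensus. We prove that the $n$ groundings determine \emph{every} network, under \emph{every} such noise, up to one binary choice per root component (Theorem~\ref{thm:main}). A sign condition on the correlations, which holds in the setting of \cite{sp13}, settles these choices. So does one double grounding per root component, if each of them contains an induced matching of four edges (Theorem~\ref{thm:double}). For strongly connected, controllable networks of bounded degree with such a matching, the expected number of groundings can be made independent of $n$ (Theorem~\ref{thm:few}). The idea of subtracting grounded from ungrounded inverse spectra is taken from \cite{sp13}. Unlike \cite{sp13}, we use frequencies tending to zero instead of a single frequency, and we show that Theorem~\ref{thm:main} requires this. All our results concern exact spectra.

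Section II sets up the model and the assumptions. Section III.A treats single groundings, and Section III.B shows that this result is sharp. Sections III.C and III.D use double groundings to obtain uniqueness and to save experiments. Section IV contains the conclusions.

\section{Preliminaries \& Problem Description}

Let $\V=\{1,\dots,n\}$ with $n\ge2$. For $i\ne k$, let $a_{ik}\ge0$ be the weight of the edge from $k$ to $i$, where zero means that the edge is absent. The Laplacian $L$ has off-diagonal entries $-a_{ik}$ and diagonal entries $d_i=\sum_{k\ne i}a_{ik}$. We write $e_j$ for the coordinate vectors, $x(i)$ for the entries of a vector, $M_{IJ}$ for submatrices, and $x\parallel y$ if the nonzero vectors $x,y$ are proportional.

Two nodes are \emph{adjacent} if an edge joins them in either direction. An \emph{induced matching} is a family of disjoint pairs of adjacent nodes, with no adjacency between different pairs. We denote by $\nu(C)$ the largest number of pairs in an induced matching inside $C\subseteq\V$.

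A \emph{root component} is a strongly connected component $C$ that receives no edge from outside, so that $a_{ik}=0$ for $i\in C$, $k\notin C$. Let $c$ be the number of root components. The noise-free network reaches consensus from all initial states exactly when $c=1$.

The root components are the closed classes of the Markov chain with generator $-L$. Let $\pi_C$ be the stationary distribution with support $C$, and let $v_C(i)$ be the probability that the chain started at $i$ ends in $C$. We use two standard facts (see \cite{caughman,norris}).

\begin{description}
\item[F1.] The vectors $v_C$ form a basis of $\ker L$, and the vectors $\pi_C$ form a basis of $\ker L^\top$. The kernel and range of $L$ are complementary, and $Q=\sum_Cv_C\pi_C^\top$ projects onto the kernel along the range.
\item[F2.] If $\V\setminus T$ meets every root component, then $L_{TT}$ has an entrywise nonnegative inverse.
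\end{description}

The network evolves according to
\begin{equation}
\dot x(t)=-Lx(t)+w(t),\label{eq:dyn}
\end{equation}
where $x$ is observed and $w$ is a real, zero-mean, wide-sense stationary noise with spectral density matrix $\Phi(\omega)$. We call $(L,\Phi)$ a \emph{model}; both entries are unknown. For $\omega\ne0$, put
\[
s=\im\omega,\quad Z=sI+L,\quad H=Z^{-1},\quad h_j=He_j .
\]
All principal submatrices of $Z$ are strictly diagonally dominant. They are therefore invertible, and $H_{jj}\ne0$.

\begin{definition}[Grounded Spectra]
Grounding a set $K\subsetneq\V$ holds $x_K$ at zero. The nodes in $T=\V\setminus K$ then follow $\dot x_T=-L_{TT}x_T+w_T$, with output spectrum
\begin{equation}
S^K(\omega)=Z_{TT}^{-1}\,\Phi_{TT}(\omega)\,(Z_{TT}^{-1})^*.\label{eq:spec}
\end{equation}
We write $S$, $S^j$ and $S^{jk}$ for $K=\emptyset$, $\{j\}$ and $\{j,k\}$. The inverses are denoted by $P^K$, $P$, $P^j$ and $P^{jk}$.
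\end{definition}

When $L_{TT}$ is singular, \eqref{eq:spec} is understood as the spectrum of a process with stationary increments. We regard spectra as pointwise defined functions, known exactly on an interval $(0,\Omega)$. A model is \emph{consistent} with a set of experiments if it reproduces their spectra there. Quantities belonging to a second model carry a prime.

Each result below states which of the following assumptions it uses.

\begin{description}
\item[N1.] The matrix $\Phi(\omega)$ is the same in all experiments and is positive definite for $0<|\omega|<\Omega$.
\item[N2.] As $\omega\to0$, $\Phi(\omega)/\tr\Phi(\omega)$ tends to a positive definite matrix $\Phi_0$.
\item[N3.] The entries of $\Phi_0$ are nonnegative, and $[\Phi_0]_{ik}=0$ whenever $i$ and $k$ lie in two different root components.
\end{description}

The limit $\Phi_0$ is real, since $\Phi(-\omega)=\overline{\Phi(\omega)}$. Any noise spectrum that is continuous and nonsingular at zero satisfies (N1)--(N2) for small $\Omega$. The second part of (N3) is vacuous when $c=1$. The noise in \cite{sp13} has $\Phi=S_w(\omega)I$ with $S_w>0$, and satisfies all three assumptions.

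\section{Main Results}

We begin with the effect of grounding on the inverse spectrum. The case of a single node and $\Phi=S_wI$ underlies the method of \cite{sp13}. Write $\Psi=\Phi^{-1}$, so that $P=Z^*\Psi Z$. Then $Ph_j=Z^*\Psi e_j$ and $h_j^*Ph_k=\Psi_{jk}$. Define
\[
\eta_j=h_j/\sqrt{\Psi_{jj}},\qquad f_j=Se_j .
\]

\begin{lemma}\label{lem:ground}
Assume (N1). Let $K\neq\emptyset$ and $T=\V\setminus K$. Let $Y$ have the columns $(P\eta_j)_T$, $j\in K$, and let $G=[\eta_j^*P\eta_k]_{j,k\in K}$. Then
\begin{equation}
P_{TT}-P^K=YG^{-1}Y^*.\label{eq:diff}
\end{equation}
In particular, for $K=\{j\}$,
\begin{equation}
P_{TT}-P^j=(P\eta_j)_T\,(P\eta_j)_T^*.\label{eq:single}
\end{equation}
\end{lemma}

\begin{proof}
By block inversion, $\Psi-\Psi_{\V K}\Psi_{KK}^{-1}\Psi_{K\V}$ equals $\Phi_{TT}^{-1}$ on $T\times T$ and is zero elsewhere. Multiply it by $Z^*$ on the left and $Z$ on the right, and take the $T\times T$ block. This gives
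\[
P^K=P_{TT}-(Z^*\Psi)_{TK}\Psi_{KK}^{-1}(\Psi Z)_{KT}.
\]
Rescaling by the numbers $\sqrt{\Psi_{jj}}$ yields \eqref{eq:diff}. For $K=\{j\}$, we have $G=1$.
\end{proof}

\subsection{Laplacian Identification from Single Groundings}

\begin{problem}\label{prob:single}
Given $S,S^1,\dots,S^n$, find the Laplacians of all consistent models that satisfy (N1)--(N2).
\end{problem}

We first remove the scale of the noise. Since $Z\one=s\one$, the number $\one^\top\Psi\one=\one^\top P\one/\omega^2$ is observed. After multiplying all spectra at $\omega$ by it, we may assume that $\one^\top\Psi(\omega)\one=1$. By (N2), $\Psi(\omega)$ then tends to a positive multiple $\Psi_0$ of $\Phi_0^{-1}$.

Let $\Pi$ be the Euclidean orthogonal projection onto $\ker L$. By (F1), $X=L+\Pi$ is invertible, and $X\one=\one$. Put
\[
\Gamma=X^\top\Psi_0X,\qquad q_j=X^{-1}e_j/\sqrt{[\Psi_0]_{jj}} .
\]
It suffices to find the lines spanned by the $q_j$. Indeed, let $B$ be the inverse of a matrix whose $j$-th column is a nonzero multiple of $q_j$. The rows of $B$ are nonzero multiples of those of $X$, so
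\begin{equation}
L=\diag(B\one)^{-1}B-\Pi.\label{eq:recover}
\end{equation}

Let $\mathcal N=\{x:(I-\Pi)\Gamma x=0\}$ be the orthogonal complement of $\ker\Pi$ for the inner product $x^\top\Gamma y$. The map $\Pi$ is a bijection from $\mathcal N$ to $\ker L$. Let $g_C\in\mathcal N$ satisfy $\Pi g_C=v_C$, and let $t_j$ be the component of $q_j$ in $\ker\Pi$ along $\mathcal N$.

\begin{lemma}\label{lem:limit}
Assume (N1)--(N2). If $j$ lies in no root component, then $q_j=t_j$. If $j$ lies in the root component $C$, then
\begin{equation}
q_j=t_j+\mu_jg_C,\qquad \mu_j=\frac{\pi_C(j)}{\sqrt{[\Psi_0]_{jj}}}>0.\label{eq:split}
\end{equation}
The spectra $S,S^1,\dots,S^n$ determine $\Pi$, $\Gamma$, the root components, all $g_C$ and $\mu_j$, and each $t_j$ up to sign.
\end{lemma}

\begin{proof}
By (F1), $QX=\Pi$, so $\Pi X^{-1}=Q$. Thus $\Pi q_j=\mu_jv_C$ for $j\in C$, and $\Pi q_j=0$ outside the root components. This proves the first two claims.

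As $\omega\to0$, $P$ tends to $L^\top\Psi_0L$, whose kernel is $\ker L$. Hence $\Pi$ is known. With $N=I-\Pi+\Pi/s$, we have
\begin{equation}
ZN=X+s(I-\Pi)\longrightarrow X.\label{eq:scale}
\end{equation}
Therefore $\Gamma=\lim_{\omega\to0}N^*PN$ is known.

Next, $P\eta_j$ tends to the real vector
\[
r_j=L^\top\Psi_0e_j/\sqrt{[\Psi_0]_{jj}}=(I-\Pi)\Gamma q_j=(I-\Pi)\Gamma t_j,
\]
where we used $X(I-\Pi)=L$. The limit of \eqref{eq:single} gives all entries of $r_j$ except the $j$-th, up to a common sign. The identity $\one^\top r_j=0$ supplies the missing entry. Since $\Gamma$ is positive definite, $(I-\Pi)\Gamma$ is injective on $\ker\Pi$. So $t_j$ is known up to sign.

Because $q_j^\top\Gamma q_j=1$, node $j$ lies in a root component exactly when $t_j^\top\Gamma t_j<1$. Two such nodes lie in the same component exactly when every vector of $\ker L$ takes the same value on them. The vector $v_C$ is the unique kernel vector equal to one on $C$ and to zero on the other root components. This determines $g_C$, and finally
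\[
\mu_j^2=(1-t_j^\top\Gamma t_j)/(g_C^\top\Gamma g_C).
\]
\end{proof}

Only the signs at the nodes of root components remain to be found. The nonnegativity of the weights fixes almost all of them.

\begin{theorem}\label{thm:main}
Let $L$ be the Laplacian of any directed network with nonnegative weights and $c$ root components, and let the noise satisfy (N1)--(N2). Suppose that $S,S^1,\dots,S^n$ are given.
\begin{enumerate}
\item[(a)] The consistent models satisfying (N1)--(N2) have at most $2^c$ distinct Laplacians. They are obtained from \eqref{eq:recover} and \eqref{eq:split}, with at most one undetermined sign per root component.
\item[(b)] If the noise also satisfies (N3), then every consistent model satisfying (N1)--(N3) has Laplacian $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $j$ in a root component $C$, let $z_j=t_j/\mu_j$. Since $\Pi z_j=0$, equation \eqref{eq:split} gives
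\begin{equation}
Lz_j=Xz_j=e_j/\pi_C(j)-Xg_C.\label{eq:poisson}
\end{equation}

(a) For distinct $j,k\in C$, the vector $\varphi=z_j-z_k$ satisfies $L\varphi=e_j/\pi_C(j)-e_k/\pi_C(k)$. The usual Dirichlet form identity, which follows from $\pi_C^\top L=0$, gives
\begin{align*}
\varphi(j)-\varphi(k)&=\sum_{i\in C}\pi_C(i)\varphi(i)(L\varphi)(i)\\
&=\frac12\sum_{i\ne l\in C}\pi_C(i)a_{il}\big(\varphi(i)-\varphi(l)\big)^2 .
\end{align*}
The last sum is positive, since otherwise $L\varphi$ would vanish on $C$.

By Lemma~\ref{lem:limit}, we can compute vectors $\hat z_j$ such that $z_j=\sigma_j\hat z_j$ with unknown $\sigma_j\in\{-1,1\}$. Put $\theta_{jk}=\hat z_j(j)-\hat z_j(k)$. We have shown that the signs of every consistent model satisfy
\[
\sigma_j\theta_{jk}+\sigma_k\theta_{kj}>0 .
\]
If $|\theta_{jk}|\ge|\theta_{kj}|$, this forces $\sigma_j\theta_{jk}>0$, which determines $\sigma_j$. Hence, of any two nodes of $C$, at least one has its sign determined. At most one sign in $C$ is left open. Outside the root components, the sign of $t_j$ does not affect the line of $q_j$. Formula \eqref{eq:recover} now gives at most $2^c$ matrices.

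(b) Let $\gamma=Xg_C$. Since $g_C\in\mathcal N$, we have $L^\top\Psi_0\gamma=0$. By (F1), $\gamma$ is a linear combination of the vectors $\Phi_0\pi_{E}$, where $E$ ranges over the root components. Moreover, $Q\gamma=\Pi g_C=v_C$, so $\pi_E^\top\gamma$ is one for $E=C$ and zero otherwise. By (N3), the matrix $[\pi_E^\top\Phi_0\pi_{F}]$, indexed by root components, is diagonal. Therefore
\[
\gamma=\Phi_0\pi_C/(\pi_C^\top\Phi_0\pi_C)\ge0 .
\]

Fix $j\in C$ with $t_j\ne0$. Let $J$ consist of $j$ and one node from each other root component, and let $T=\V\setminus J$. Subtract from $z_j$ the unique vector of $\ker L$ that agrees with it on $J$, and call the result $\zeta_j$. This is a known linear operation on $z_j$. Also $\zeta_j\ne0$, because $\ker L\cap\ker\Pi=\{0\}$. The vector $\zeta_j$ vanishes on $J$, and \eqref{eq:poisson} gives $L_{TT}(\zeta_j)_T=-\gamma_T$. By (F2),
\[
\zeta_j\le0\quad\text{entrywise}.
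\]
Only one sign of $t_j$ passes this test. The argument applies to every consistent model satisfying (N1)--(N3), so \eqref{eq:recover} gives the same Laplacian for all of them.
\end{proof}

\begin{remark}
A candidate $L'$ determines its own noise, $\Phi'=Z'SZ'^*$. Each candidate can thus be checked against the assumptions and against any experiment, which completes the solution of Problem~\ref{prob:single}. Part (b) covers the noise of \cite{sp13}. For $c=1$, it also covers, subject to (N1)--(N2), unequal colored noises together with any number of hidden, mutually uncorrelated disturbances that enter through filters with nonnegative static gains.
\end{remark}

\subsection{Sharpness of the Reconstruction}

Under (N1)--(N2), the ungrounded spectrum alone cannot distinguish two Laplacians $L,L'$ with $c=1$. Indeed, $M=Z'Z^{-1}$ tends to the invertible matrix $X'X^{-1}$ by \eqref{eq:scale}. So $\Phi'=M\Phi M^*$ satisfies (N1)--(N2) and gives $S'=S$.

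We now turn to the limits of grounding. Call $i\ne j$ \emph{twins} if $a_{il}=a_{jl}$ for all $l\notin\{i,j\}$.

\begin{proposition}\label{prop:sharp}
The following statements hold.
\begin{enumerate}
\item[(a)] For every strongly connected network with twins, there is a noise satisfying (N1)--(N2) for which Problem~\ref{prob:single} has exactly two solutions.
\item[(b)] For every $c$, the bound $2^c$ is attained by some model, even if all sets $K$ are grounded.
\item[(c)] None of the $n$ groundings can be omitted from Theorem~\ref{thm:main}, even under (N3).
\item[(d)] The spectra $S,S^1,\dots,S^n$ may leave a continuum of Laplacians if (N2) is dropped. The same holds under (N1)--(N3) if only frequencies bounded away from zero are observed.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrices $\Phi$ below are bounded on $(-\Omega,\Omega)$, satisfy $\Phi(-\omega)=\overline{\Phi(\omega)}$, and are set to zero outside this interval. They are therefore spectral densities of real stationary processes.

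We first rewrite $S^j$. Let $T=\V\setminus\{j\}$, $u=h_j/H_{jj}$ and $\xi=S_{Tj}/S_{jj}$. With node $j$ ordered last, $Z_{TT}^{-1}Z_{T\V}=[\,I\ \ {-u_T}]$. Substituting $\Phi=ZSZ^*$ in \eqref{eq:spec} gives
\begin{equation}
S^j=S_{TT}-S_{jj}\xi\xi^*+S_{jj}(u_T-\xi)(u_T-\xi)^*.\label{eq:square}
\end{equation}

(a) Let $i,j$ be twins and $\delta=e_i-e_j$. Then $\delta^\top L=\lambda\delta^\top$ with $\lambda=d_i+a_{ji}>0$. Increasing $a_{ij}$ by $\epsilon>0$ gives $L'=L+\epsilon e_i\delta^\top$ and
\[
M=Z'Z^{-1}=I+\frac{\epsilon}{s+\lambda}e_i\delta^\top .
\]
For any $\Phi$ satisfying (N1)--(N2), set $\Phi'=M\Phi M^*$ as above, so that $S'=S$. For $k\ne j$, we have $Me_k\parallel e_k$, so $h_k'\parallel h_k$. By \eqref{eq:single}, the two models have the same $S^k$.

We choose $\Phi$ so that $S^j$ agrees as well. Put
\[
x=(sH)^*e_j,\qquad y=\frac{e_j}{sH_{jj}}+\frac{M^{-1}e_j}{sH'_{jj}} .
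\]
Both vectors extend continuously to $\omega=0$, because $sH\to Q$, $sH'\to Q'$ and both networks are strongly connected. Since $H'=HM^{-1}$, we have $x^*y=2$. Hence
\[
\Phi=yy^*+I-xx^*/(x^*x)
\]
is continuous and positive definite, also at zero. From $\Phi x=2y$ we get $Se_j\parallel Hy\parallel u+u'$, and so $\xi=(u_T+u_T')/2$. By \eqref{eq:square}, the two models have the same $S^j$. Theorem~\ref{thm:main} excludes a third Laplacian.

(b) The nodes of a two-node cycle are twins. Take $c$ disjoint copies of this example, driven by independent noises. Every $S^K$ is block diagonal, and each block is unchanged when $(L,\Phi)$ is replaced by $(L',\Phi')$ in that copy.

(c) Suppose that $j$ is not grounded. Apply the first paragraph of (a) to the complete graph with unit weights and $\Phi=I+\one\one^\top$. For all small $\epsilon$, the matrix $\Phi'(0)$ has positive entries, so all these models satisfy (N1)--(N3).

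(d) Take the complete graph with all weights equal to $a>0$, and let $\Phi=Z(I+\one\one^\top)Z^*$. Then $S=I+\one\one^\top$, $\xi=\one/2$ and $u_T=\frac{a}{s+a}\one$. Since $|\frac{a}{s+a}-\frac12|=\frac12$, the spectra \eqref{eq:square} do not depend on $a$. If we replace $\Phi$ by $I$ on $|\omega|<\omega_0$, then (N1)--(N3) hold and the spectra at $\omega\ge\omega_0$ are unchanged.
\end{proof}

\subsection{Exact Identification from Double Groundings}

\begin{problem}
Without assuming (N3), use $S,S^1,\dots,S^n$ to select a few further groundings that determine $L$.
\end{problem}

The selection is based on a rank test.

\begin{definition}[Partners]
Node $j$ is \emph{silent} at $\omega$ if the matrix \eqref{eq:single} vanishes, or equivalently if $h_j\parallel f_j$. Distinct nodes $j,k$ are \emph{partners} at $\omega$ if $(P\eta_j)_T$ and $(P\eta_k)_T$ are linearly independent, where $T=\V\setminus\{j,k\}$. They are \emph{persistent partners} if they are partners at arbitrarily small $\omega>0$.
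\end{definition}

By \eqref{eq:single}, these properties can be read from $S$, $S^j$ and $S^k$.

We also need the quantity
\[
\rho_{jk}=H_{jk}H_{kj}/(H_{jj}H_{kk}).
\]
Let $\tau_k$ be the hitting time of $k$ for the chain with generator $-L$. The vector $h_k/H_{kk}$ has entries $\mathbb E_i[e^{-s\tau_k};\tau_k<\infty]$, since both solve $u(k)=1$ and $(Zu)(i)=0$ for $i\ne k$. Thus $\rho_{jk}=\mathbb E_j[e^{-s\tau};\tau<\infty]$, where $\tau$ is the time to visit $k$ and then return to $j$. If $j,k$ lie in the same strongly connected component, then $\mathbb E_j[\tau;\tau<\infty]$ is finite and positive, and
\begin{equation}
\operatorname{Im}\rho_{jk}=-\omega\,\mathbb E_j[\tau;\tau<\infty]+o(\omega)<0\label{eq:lag}
\end{equation}
for small $\omega>0$. Otherwise $\rho_{jk}=0$. The proof of the next lemma shows that a model which changes the line of $h_j$ or $h_k$ would have to reverse this phase lag.

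\begin{lemma}\label{lem:pair}
Assume (N1), and let $j,k$ be persistent partners in the same root component. Let a second model satisfy (N1) and have the same $S,S^j,S^k,S^{jk}$. Then $h_j'\parallel h_j$ and $h_k'\parallel h_k$ along a sequence $\omega\downarrow0$.
\end{lemma}

\begin{proof}
Let $K=\{j,k\}$. Take any frequency at which $j,k$ are partners, small enough that $\operatorname{Im}\rho_{jk}<0$ and $\operatorname{Im}\rho'_{jk}\le0$.

By \eqref{eq:single}, for each $l\in K$ we can multiply $\eta_l'$ by a scalar of modulus one so that $P\eta_l'$ and $P\eta_l$ agree outside entry $l$. This does not affect \eqref{eq:diff}. Then
\[
\eta_l'=\eta_l+\kappa_lf_l,\qquad l\in K,
\]
for some $\kappa_l\in\mathbb C$. The matrix $Y$ in \eqref{eq:diff} is now the same in both models, and it has full column rank. Therefore $G'=G$. Since $Pf_l=e_l$, for all $l,m\in K$ we obtain
\begin{align}
0&=(\eta_l'-\eta_l)^*P\eta_m+\eta_l'^*P(\eta_m'-\eta_m)\nonumber\\
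&=\bar\kappa_l\,\eta_m(l)+\kappa_m\,\overline{\eta_l'(m)}.\label{eq:gram}
\end{align}
All four numbers $\eta_m(l)$ are nonzero, because $\rho_{jk}\ne0$. So \eqref{eq:gram} shows that $\kappa_j,\kappa_k$ are both zero or both nonzero. In the second case,
\[
\overline{\eta_l'(m)}=-(\bar\kappa_l/\kappa_m)\,\eta_m(l).
\]
We substitute this in
\[
\rho'_{jk}=\frac{\eta_k'(j)\,\eta_j'(k)}{\eta_j'(j)\,\eta_k'(k)}.
\]
The factors involving $\kappa_j,\kappa_k$ cancel, leaving $\rho'_{jk}=\overline{\rho_{jk}}$. This has positive imaginary part, a contradiction. Hence $\kappa_j=\kappa_k=0$.
\end{proof}

The rank test depends on the noise. Nevertheless, the number of partners has a lower bound that depends only on the graph.

\begin{lemma}\label{lem:partners}
Assume (N1). If a node $j$ of a root component $C$ is not silent at $\omega$, then it has at least $(\nu(C)-3)/2$ partners in $C$ at $\omega$.
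\end{lemma}

\begin{proof}
\emph{Step 1: one adjacent pair.} Let $Z_2$ be the principal submatrix of $Z$ on two adjacent nodes $k,l$, and let $D_2=\diag(\delta_k,\delta_l)$ be any complex diagonal matrix. We claim that $D_2Z_2^*$ is not Hermitian positive definite.

Otherwise $\delta_k(d_k-s)$ and $\delta_l(d_l-s)$ are positive, and $\delta_ka_{lk}=\bar\delta_la_{kl}$. One of the two weights is positive, so both are, and $\delta_k\delta_l>0$. Then $(d_k-s)(d_l-s)$ is real, although its imaginary part is $-\omega(d_k+d_l)\ne0$. This proves the claim. Consequently,
\begin{equation}
x^*D_2Z_2^*x\notin(0,\infty)\ \text{ for some }x\in\mathbb C^2\setminus\{0\}.\label{eq:edge}
\end{equation}

\emph{Step 2: nodes that are not partners.} Let $U=C\setminus\{j\}$, and suppose that $j$ has $p$ partners in $U$. Put
\[
\Theta=S_{UU}-S_{Uj}S_{jU}/S_{jj}\succ0,\qquad b=Z_{U\V}f_j .
\]
If $k\in U$ is not a partner, then $Ph_j,Ph_k,e_j,e_k$ are linearly dependent, and so are $h_j,h_k,f_j,f_k$. Since $h_j,f_j$ are independent, some $(\alpha_k,\beta_k)\ne(0,0)$ satisfies
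\[
\alpha_kf_k-\beta_kh_k\in\spn(h_j,f_j).
\]
We apply $Z_{U\V}$ to this relation. It sends $h_j$ to zero and $h_k$ to $e_k$. It sends $f_k-(S_{jk}/S_{jj})f_j$ to $Z_{UU}\Theta e_k$, because that vector vanishes at $j$ and $C$ receives no edge from outside. Hence
\[
\alpha_kZ_{UU}\Theta e_k-\beta_ke_k\in\spn(b).
\]
If $\alpha_k=0$, then $b$ is a nonzero multiple of $e_k$. This happens for at most one $k$, which we call exceptional.

Let $E$ consist of the $p$ partners and the exceptional node, if there is one, and let $W=U\setminus E$. For some diagonal matrix $D$ and some vector $y$, we have
\[
Z_{WW}\Theta_{WW}+Z_{WE}\Theta_{EW}=D+b_Wy^\top .
\]
Multiplying by $Z_{WW}^*$ on the right shows that
\begin{equation}
x^*DZ_{WW}^*x=x^*Z_{WW}\Theta_{WW}Z_{WW}^*x>0\label{eq:positive}
\end{equation}
for every nonzero $x\in\mathbb C^W$ such that
\begin{equation}
x^*Z_{WE}=0,\qquad x^*b_W=0.\label{eq:constraints}
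\end{equation}
If there is an exceptional node, then $b_W=0$. So in either case \eqref{eq:constraints} consists of $p+1$ linear conditions, one for each node of $E$ and possibly one for $b$.

\emph{Step 3: counting.} Take an induced matching in $C$ with $\nu(C)$ pairs, and suppose that it covers $m$ nodes of $E$. Discard the pairs that meet $E\cup\{j\}$. At least $\nu(C)-m-1$ pairs remain. Let $R\subseteq W$ be their union.

The $m$ covered nodes of $E$ are not adjacent to $R$. Thus, for vectors supported on $R$, at most $r=p+1-m$ of the conditions \eqref{eq:constraints} are nontrivial.

The $R\times R$ block of $DZ_{WW}^*$ is block diagonal, with one block per pair. For each pair, choose a vector as in \eqref{eq:edge}. Divide these vectors into two groups, according to whether the value of the form has negative or nonnegative imaginary part. On the span of either group, the form is a nonnegative combination of that group's values, and so it never lies in $(0,\infty)$. A group of more than $r$ vectors would span a nonzero solution of \eqref{eq:constraints}, contrary to \eqref{eq:positive}. Therefore
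\[
\nu(C)-m-1\le2(p+1-m),
\]
which gives $\nu(C)\le2p+3$.
\end{proof}

There are only finitely many possible sets of partners. Hence a node of $C$ that is not silent at some sequence of frequencies $\omega\downarrow0$ has at least $(\nu(C)-3)/2$ persistent partners in $C$.

\begin{theorem}\label{thm:double}
Suppose that $\nu(C)\ge4$ for every root component $C$. For all positive weights on the edges and every noise satisfying (N1)--(N2), the spectra $S,S^1,\dots,S^n$, together with at most $c$ double groundings selected from these spectra, determine $L$ among all models satisfying (N1)--(N2).
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, all consistent models have the same $\Pi$ and the same lines $\spn(q_j)$, except possibly at one known node $j$ in each root component $C$.

If $j$ is silent at all small frequencies, then $h_j'\parallel f_j\parallel h_j$ at those frequencies in every consistent model. Otherwise $j$ has a persistent partner $k\in C$ by Lemma~\ref{lem:partners}. We ground $\{j,k\}$ and apply Lemma~\ref{lem:pair}. In both cases, $h_j'\parallel h_j$ along a sequence $\omega\downarrow0$.

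The matrix $N$ in \eqref{eq:scale} is the same in both models, and $N^{-1}h_j=(ZN)^{-1}e_j$ tends to $X^{-1}e_j$. Hence $q_j'\parallel q_j$. All $n$ lines now agree, and \eqref{eq:recover} gives $L'=L$.
\end{proof}

\begin{remark}
For $c=1$, Theorem~\ref{thm:double} uses at most one experiment more than \cite{sp13}. This experiment can be necessary. A long undirected path with two leaves attached to one end, and unit weights, has $\nu(\V)\ge4$ and falls under Proposition~\ref{prop:sharp}(a). By Proposition~\ref{prop:sharp}(b), some condition on the graph is also necessary.
\end{remark}

\subsection{Identification from Few Groundings}

If the network is controllable from a node, the dependence of $h_j$ on the frequency reveals all the other rows of $L$. Most groundings can then be skipped.

\begin{theorem}\label{thm:few}
Let the network be strongly connected, with $\nu=\nu(\V)\ge4$. Suppose that $(L,e_j)$ is controllable for every $j$; on any fixed strongly connected graph, this holds for almost all positive weights. Then the following hold for every noise satisfying (N1).
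\begin{enumerate}
\item[(a)] Persistent partners exist. For any such pair $j,k$, the spectra $S,S^j,S^k,S^{jk}$ determine $L$ among all models satisfying (N1).
\item[(b)] A randomized adaptive procedure determines $L$ from $S$ and an expected number of at most $3+2(n-1)/(\nu-1)$ groundings. If each node is adjacent to at most $\Delta$ others, this number is at most $3+6\Delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If nodes $1$ and $2$ are both silent at $\omega$, then $\rho_{12}=|S_{12}|^2/(S_{11}S_{22})$ is real. By \eqref{eq:lag}, this is impossible for small $\omega$. So one of them, say $j_0$, is not silent along a sequence $\omega\downarrow0$. It has $p\ge(\nu-3)/2>0$ persistent partners.

Let $j,k$ be any persistent partners, and consider a second consistent model. For $i\ne j$, row $i$ of $Z$ annihilates $h_j$, and row $i$ of $Z'$ annihilates $h_j'$. By Lemma~\ref{lem:pair},
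\[
e_i^\top(L'-L)(sI+L)^{-1}e_j=0
\]
for infinitely many $s$, and hence identically. Expanding at infinity gives $e_i^\top(L'-L)L^me_j=0$ for all $m\ge0$. By controllability, row $i$ of $L'-L$ is zero. The same argument with $k$ in place of $j$ covers row $j$.

(b) Ground nodes $1$ and $2$ separately, and identify $j_0$. Ground the other nodes one at a time, in uniformly random order, until a persistent partner $k$ of $j_0$ has been found. Then ground $\{j_0,k\}$. If $1$ and $2$ are persistent partners, no search is needed. Otherwise the search runs over $n-2$ nodes, of which $p$ succeed. Its expected length is $(n-1)/(p+1)\le2(n-1)/(\nu-1)$.

The graph has at least $n-1$ adjacent pairs, and each greedy choice of a pair for an induced matching excludes at most $2\Delta^2$ of them. Hence $\nu\ge(n-1)/(2\Delta^2)$. Together with $\nu-1\ge3\nu/4$, this gives the second bound.

It remains to prove the claim about almost all weights, for which we use the usual structural controllability argument \cite{lin}. The determinant of the controllability matrix of $(L,e_j)$ is a polynomial in the edge weights. It suffices to find one point at which it is nonzero. Give distinct positive weights to the edges of a spanning tree directed away from $j$, and weight zero to all other edges. Then $L$ is triangular in a suitable order, with distinct eigenvalues $d_i$. A left eigenvector $y$ for $d_i$ is supported on the path from $j$ to $i$. It satisfies $y(i)=1$ and $(d_l-d_i)y(l)=d_my(m)$ whenever $m$ follows $l$ on this path. Thus $y(j)\ne0$, and the eigenvector test gives controllability.
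\end{proof}

The greedy bound also shows that $\nu(C)\ge4$ holds automatically for every root component with maximum degree $\Delta$ and more than $6\Delta^2+1$ nodes.

\section{CONCLUSIONS}

We showed that the grounding experiments of \cite{sp13} remain almost fully informative when the noise has unknown spatial and temporal correlations and is nondegenerate near zero frequency. They determine every nonnegatively weighted directed network up to one binary choice per root component, and this bound is sharp. The choices are settled by the sign condition (N3), or by one double grounding per root component when each contains an induced matching of four edges. For large, strongly connected networks of bounded degree with generic weights, a constant expected number of groundings suffices. Two questions remain open: which networks with smaller induced matchings are identifiable under every such noise, and how much data is needed when the spectra are estimated.

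\end{document}
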